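# Sharp and higher-order convergence rates of adaptive importance sampling with recycling via quasi-Monte Carlo methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive multiple importance sampling (AMIS) and its modified version (MAMIS) tune a proposal over $T$ stages and reweight all samples by the mixture of the proposals used. For MAMIS with randomized quasi-Monte Carlo (RQMC) points, Chen, Du, Wang and He stated the root mean square error bound $\mathcal O(\bar N_T^{-1+\epsilon})$, where $\bar N_T$ is the average stage size. For smooth proposal families, we prove the rate $\mathcal O(T^{-1/2}\bar N_T^{-1+\epsilon})$ for every adaptation rule, including the original AMIS. When the stages use consecutive segments of one RQMC sequence, we obtain $\mathcal O(\Omega_T^{-1+\epsilon})$ in the total sample size $\Omega_T=T\bar N_T$. This holds for AMIS with arbitrary stage sizes and for MAMIS with strictly increasing ones. Both rates are sharp up to $\epsilon$. For smooth, decaying integrands, scrambling of order $\alpha$ raises the order in the stage size from $1$ to $\alpha+1/2$. We also show that the earlier hypotheses need a correction, and we improve the earlier bound under the corrected hypotheses alone.

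**Key words.** adaptive importance sampling, recycling, quasi-Monte Carlo, scrambled nets, growth condition

## 1. Introduction

Importance sampling (IS) estimates an expectation by reweighting draws from a proposal distribution. Since a good proposal is rarely known in advance, adaptive methods learn it in stages [1]. The AMIS algorithm of Cornuet et al. [3] keeps the samples of all stages and weights them by the mixture of all proposals. Each weight then depends on later samples, which makes the analysis difficult. Marin et al. [10] introduced MAMIS, which recycles only at the end, and proved its consistency under Monte Carlo sampling.

Quasi-Monte Carlo (QMC) methods can accelerate IS. For a fixed proposal, error rates were obtained by He et al. [6], by Ouyang et al. [12] and, with self-normalization, by Du and He [5]. Huang et al. [7] reported gains for adaptive proposals.

The closest work to ours is that of Chen et al. [2]. Their Theorem 3.2 states that RQMC-based MAMIS has root mean square error (RMSE) $\mathcal O(\bar N_T^{-1+\epsilon})$. We know of no better bound for this estimator, and of no RQMC rate for the original AMIS. As they point out, their bound does not decrease when more stages of the same size are run. They also observe an unproved rate of $3/2$ in one experiment, and they leave self-normalization and other adaptation rules open.

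This paper makes three contributions. First, for independently randomized stages, we gain a factor $T^{-1/2}$ for every adaptation rule and obtain higher-order rates (Theorem 3.3). Second, we show that continuing one sequence across the stages gives the full QMC rate in the total sample size (Theorem 3.4). For AMIS this holds even if the proposal is updated after every sample. Both theorems extend to self-normalized estimators. Third, we prove matching lower bounds for the first-order rates and examine the hypotheses.

Our main theorems require smooth proposal densities, which [2] does not. Some addition is unavoidable, because the theorem of [2] fails as stated (Proposition 4.2). Proposition 4.3 improves its bound under a corrected form of its own hypotheses.

Several tools come from earlier work. Martingale arguments are standard in adaptive IS without mixture reweighting [16]. Summation by parts is used for stochastic approximation with low-discrepancy inputs in [8, 9]. The use of heavy-tailed proposals to reach order $3/2$ is due to [12]. Our task is to control the mixture weights, which we do through a Fourier expansion and through their monotonicity in time.

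Section 2 introduces the estimators and the RQMC bounds. Section 3 states and proves the main results. Section 4 treats sharpness and the hypotheses of [2]. Section 5 verifies our assumptions in examples, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\langle x\rangle=(1+|x|^2)^{1/2}$. The constant in $\lesssim$ never depends on $T$ or on the stage sizes. The number $\epsilon>0$ is arbitrarily small and may change from line to line.

### 2.1. Recycling estimators

Let $\pi$ be a probability density on $\mathbb R^s$. We wish to compute $I=\Pi(\psi):=\int\psi\pi\,dx$. Let $q_\theta$, $\theta\in\Theta\subseteq\mathbb R^D$, be positive densities. Let $\tau_\theta$ transport the standard normal law $\gamma$ on $\mathbb R^d$ to $q_\theta$. Both families are jointly measurable.

Fix $\theta_1\in\Theta$ and stage sizes $N_1,\dots,N_T$. Put $\Omega_t=N_1+\dots+N_t$ and $\bar N_T=\Omega_T/T$. Stage $t$ takes points $u_1^t,\dots,u^t_{N_t}\in(0,1)^d$ and sets
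$$z_i^t=\Phi^{-1}(u_i^t),\qquad X_i^t=\tau_{\theta_t}(z_i^t),$$
where the normal distribution function $\Phi$ acts componentwise. The recycling estimator is
$$\widehat\Pi_t(\psi)=\frac1{\Omega_t}\sum_{l\le t}\sum_{i\le N_l}\frac{\pi\psi}{\xi_t}(X_i^l),\qquad \xi_t=\frac1{\Omega_t}\sum_{l\le t}N_lq_{\theta_l}. \tag{2.1}$$

Let $\mathcal F_t$ be generated by the points of the first $t$ stages. An *adaptation rule* is any choice of $\mathcal F_t$-measurable parameters $\theta_{t+1}\in\Theta$. For a vector-valued function $h$ and a Lipschitz map $P$ into $\Theta$, the two main rules are
$$\text{MAMIS: }\ \theta_{t+1}=P\Big(\frac1{N_t}\sum_{i\le N_t}\frac{\pi h}{q_{\theta_t}}(X_i^t)\Big),\qquad \text{AMIS: }\ \theta_{t+1}=P\big(\widehat\Pi_t(h)\big). \tag{2.2}$$
Typically $P$ is the projection onto a closed convex $\Theta$. It has no effect if the iterates stay in $\Theta$, as is implicit in [2]. We put $\theta^*=P(\Pi(h))$ and $q^*=q_{\theta^*}$.

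Let $E_t(G)=\sum_{i\le N_t}(G(z_i^t)-\gamma(G))$, where $\gamma(G)=\int G\,d\gamma$. Since $\sum_{l\le t}N_l\int\pi\psi\,q_{\theta_l}/\xi_t\,dx=\Omega_tI$, every realization satisfies
$$\Omega_t\big(\widehat\Pi_t(\psi)-I\big)=\sum_{l\le t}E_l\Big(\frac{\pi\psi}{\xi_t}\circ\tau_{\theta_l}\Big). \tag{2.3}$$
We use this identity in place of the auxiliary estimator of [2, 10].

### 2.2. Quasi-Monte Carlo methods

Fix $C_0\ge1$ and put $\delta_n=C_0(1+\log n)^d$. We call $u_1,\dots,u_n$ an *RQMC point set* if each $u_i$ is uniform and, almost surely,
$$\big|\#\{i\le n:u_i\in Q\}-n\operatorname{vol}(Q)\big|\le\delta_n$$
for all axis-parallel boxes $Q\subseteq[0,1]^d$. This includes the point sets of [2]. We consider two sampling schemes.

- **(I)** The stages use independent RQMC point sets, as in [2].
- **(S)** The stages use consecutive segments $u_i^t=u_{\Omega_{t-1}+i}$ of one sequence, all of whose initial segments are RQMC point sets. Here $\Omega_0=0$. A scrambled Sobol' sequence is an example.

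An *order-$\alpha$ scrambled sequence* [4] is obtained from a digital $(t_0,\alpha d)$-sequence in base 2. One applies nested uniform scrambling and then interlaces the digits of each group of $\alpha$ coordinates. The case $\alpha=1$ is ordinary scrambling. The preimage of a dyadic box under interlacing is, up to a null set, a dyadic box of equal volume. Hence the result is almost surely a $(t_0,d)$-sequence, and it is admissible in (S) by [11, Chapter 4].

We use the following result of Dick [4, Theorem 6.2 and Corollary 6.3 of the erratum], which extends that of Owen [13]. Suppose that $\partial^\beta g$ is continuous on $[0,1]^d$ for all $\beta\in\{0,\dots,\alpha\}^d$. Then each block $B=\{k2^j+1,\dots,(k+1)2^j\}$ satisfies
$$\Big\|\sum_{i\in B}\Big(g(u_i)-\int g\Big)\Big\|_2\lesssim 2^{j(1/2-\alpha+\epsilon)}\max_\beta\sup|\partial^\beta g|. \tag{2.4}$$
The result is stated there for digital nets. It applies to every block, because a block is a digitally shifted digital net and scrambling absorbs the shift.

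### 2.3. Growth condition

For a function $G$ on $\mathbb R^d$ whose derivatives below are continuous, set
$$[G]_\alpha(z)=\max_{\beta\in\{0,\dots,\alpha\}^d}|\partial^\beta G(z)|,\qquad \|G\|_{\alpha,A}=\sup_z e^{-A|z|^2/2}[G]_\alpha(z).$$
The class $G_e(M,B,k)$ of [2, 12] is defined by $[G]_1(z)\le Be^{M|z|^k}$. For $0<k<2$, it is bounded in $\|\cdot\|_{1,A}$ for every $A>0$.

### 2.4. Uniform error bounds for RQMC methods

Write $z_i=\Phi^{-1}(u_i)$ and $S_k(G)=\sum_{i\le k}(G(z_i)-\gamma(G))$. Bounds for a fixed unbounded $G$ appear in [2, 5, 6, 12, 14]. We need bounds that allow $G$ to depend on the points.

**Lemma 2.1.** *Let $A<1$. Suppose that $u_1,\dots,u_k$ is an RQMC point set for each $k$ in a set $\mathcal K\subseteq\{1,\dots,n\}$. There is a random variable $\mathcal E$ such that, almost surely,*
$$|S_k(G)|\le\mathcal E\,\|G\|_{1,A}\quad\text{for all }k\in\mathcal K\text{ and all }G\text{ of finite norm}.$$
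*If $0\le A<a\le1/p\le1$, then $\|\mathcal E\|_p\lesssim\delta_nn^a$. If $A<0$, then $\mathcal E\lesssim\delta_n$ almost surely.*

**Lemma 2.2.** *Use an order-$\alpha$ scrambled sequence, and let $N$ be a power of two dividing $n$.*

(i) *If $A<-\alpha$, then $\|S_n(G)\|_2\lesssim N^{1/2-\alpha+\epsilon}\|G\|_{\alpha,A}$ for each fixed $G$.*

(ii) *If $A<-\alpha-2$, there is a random variable $\mathcal E'_n$ with $\|\mathcal E_n'\|_2\lesssim N^{1/2-\alpha+\epsilon}$ such that $|S_n(G)|\le\mathcal E'_n\|G\|_{\alpha+2,A}$ for all $G$ of finite norm.*

Both lemmas are proved in Appendix A.

## 3. Convergence rates of the RQMC-based recycling estimators

**Assumption 3.1.** There are a function $m>0$ and constants $\kappa\ge0$ and $C_\beta$ such that $m\le q_\theta$ for all $\theta$, and every $q\in\{m\}\cup\{q_\theta:\theta\in\Theta\}$ is smooth with
$$|\partial^\beta q(x)|\le C_\beta\langle x\rangle^{\kappa|\beta|}q(x)\qquad(x\in\mathbb R^s,\ \beta\in\mathbb N_0^s). \tag{3.1}$$

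This assumption concerns only the proposals. The target enters through a growth condition.

**Definition 3.2.** Put $W_\theta=(\pi\psi/m)\circ\tau_\theta$. We write $\psi\in\mathcal C(\alpha,A)$ if, for all $A'>A$ and $J\ge0$,
$$\sup_{\theta,z}\ e^{-A'|z|^2/2}\,[W_\theta]_\alpha(z)\,\big(1+[\tau_\theta]_\alpha(z)\big)^J<\infty. \tag{3.2}$$
We write $\psi\in\mathcal C^+(\alpha,A)$ if $\Theta$ is compact and convex and (3.2) holds with $[\,\cdot\,]_\alpha+[\nabla_\theta\,\cdot\,]_\alpha$ in place of both brackets, the derivatives being jointly continuous.

For Gaussian location families with compact $\Theta$, the growth condition of [2] implies $\psi\in\mathcal C(1,0)$; see Section 5.1. We state the main results now and prove them in the subsections that follow.

**Theorem 3.3.** *Let Assumption 3.1 hold, and use scheme (I) with any adaptation rule. The constants below do not depend on the rule.*

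(a) *If $p\ge2$, $0\le A<1/p$ and $\psi\in\mathcal C(1,A)$, then*
$$\|\widehat\Pi_T(\psi)-I\|_p\lesssim T^{-1/2}\,\bar N_T^{-1+A+\epsilon}.$$

(b) *Let each $N_t$ be a power of two, and let stage $t$ use the first $N_t$ points of an independent copy of an order-$\alpha$ scrambled sequence. If $\psi\in\mathcal C(\alpha,A)$ with $A<-\alpha$, then*
$$\|\widehat\Pi_T(\psi)-I\|_2\lesssim\frac1{\Omega_T}\Big(\sum_{t\le T}N_t^{1-2\alpha+\epsilon}\Big)^{1/2}.$$

**Theorem 3.4.** *Let Assumption 3.1 hold, and use scheme (S) with one of the rules (2.2). Put $\Lambda_T=1$ for AMIS and $\Lambda_T=1+\sum_{t<T}N_t^{-1}$ for MAMIS.*

(a) *If $\psi$ and the components of $h$ belong to $\mathcal C^+(1,0)$, then for every $p\ge2$,*
$$\|\widehat\Pi_T(\psi)-I\|_p\lesssim\Lambda_T\,\Omega_T^{-1+\epsilon}.$$

(b) *Use an order-$\alpha$ scrambled sequence, and let $N$ be a power of two dividing every $N_t$. If $\psi$ and the components of $h$ belong to $\mathcal C^+(\alpha+2,A)$ with $A<-\alpha-2$, then*
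$$\|\widehat\Pi_T(\psi)-I\|_2\lesssim\Lambda_T\,\Omega_T^{-1+\epsilon}N^{1/2-\alpha}.$$

**Corollary 3.5.** *For $N_1=\dots=N_T=N$, the RMSE has the following orders, compared with $N^{-1+\epsilon}$ in [2].*

| Scheme and rule | Part (a), with $A=0$ | Part (b) |
|---|---|---|
| (I), any rule | $T^{-1/2}N^{-1+\epsilon}$ | $T^{-1/2}N^{-\alpha-1/2+\epsilon}$ |
| (S), AMIS, or MAMIS with $T\le N$ | $(TN)^{-1+\epsilon}$ | $T^{-1+\epsilon}N^{-\alpha-1/2+\epsilon}$ |

**Remark 3.6.** Strictly increasing stage sizes give $\Lambda_T\le2+\log T$ for MAMIS, which is absorbed in $\Omega_T^\epsilon$. For the schedule $N_t=Nt$, the order in [2] is $(NT)^{-1+\epsilon}$, whereas Theorem 3.4(a) gives $(NT^2)^{-1+\epsilon}$.

### 3.1. Regularity of the mixture weights

For a smooth function $\varphi$, define $G_\theta[\varphi]=(\varphi\circ\tau_\theta)W_\theta$. The integrand in (2.3) is $G_{\theta_l}[m/\xi_t]$.

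**Lemma 3.7.** *Let $\psi\in\mathcal C(\alpha,A)$, $A'>A$ and $J\ge0$. If $|\partial^\beta\varphi|\le c\langle x\rangle^J$ for $|\beta|\le\alpha d+1$, then, uniformly in $\theta$ and $\varphi$,*
$$\|G_\theta[\varphi]\|_{\alpha,A'}\lesssim c.$$
*If $\psi\in\mathcal C^+(\alpha,A)$, then also $\|G_\theta[\varphi]-G_{\theta'}[\varphi]\|_{\alpha,A'}\lesssim c|\theta-\theta'|$. Under Assumption 3.1, these bounds apply to $\varphi=m/\xi$ with the same $c$ and $J$ for all finite mixtures $\xi$ of proposals.*

*Proof.* Each relevant derivative of $\varphi\circ\tau_\theta$ is a finite sum of products. Each product contains one derivative of $\varphi$ of order at most $\alpha d+1$, evaluated at $\tau_\theta$, and at most $\alpha d+1$ derivatives of $\tau_\theta$. The Leibniz rule and (3.2) give the first bound. Under $\mathcal C^+$ they give the same bound for $\nabla_\theta G_\theta[\varphi]$, which we integrate from $\theta$ to $\theta'$.

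Inequality (3.1) is preserved by mixing. The derivative $\partial^\beta(m/\xi)$ is a fixed linear combination of terms
$$\frac m\xi\cdot\frac{\partial^{\beta_0}m}{m}\prod_{j\ge1}\frac{\partial^{\beta_j}\xi}{\xi},\qquad\sum_{j\ge0}\beta_j=\beta.$$
Since $m\le\xi$, we obtain, uniformly in $\xi$,
$$|\partial^\beta(m/\xi)|\lesssim\langle x\rangle^{\kappa|\beta|}. \tag{3.3}$$
This proves the last claim. ∎

### 3.2. Independently randomized stages

The terms of (2.3) need not be martingale differences, because $\xi_T$ depends on later stages. We expand $m/\xi_T$ in deterministic functions, with coefficients that have a deterministic integrable bound.

*Proof of Theorem 3.3.* In part (a), take $\alpha=1$. Set $K=\alpha d+s+2$ and $J=\kappa K+s+1$. By (3.3), all derivatives of $\langle x\rangle^{-J}m/\xi$ of order at most $K$ are bounded by $C\langle x\rangle^{-s-1}$, uniformly in $\xi$. Its Fourier transform is therefore $\mathcal O(\langle\omega\rangle^{-K})$. Fourier inversion gives, for every $x$,
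$$\frac m\xi(x)=\int_{\mathbb R^s}c_\xi(\omega)\varphi_\omega(x)\,d\omega,\qquad \varphi_\omega(x)=\langle x\rangle^Je^{\mathrm i\omega\cdot x},\qquad |c_\xi(\omega)|\lesssim\langle\omega\rangle^{-K}.$$
Insert this in (2.3). Fubini's theorem applies because $|G_\theta[\varphi_\omega]|$ is $\gamma$-integrable and independent of $\omega$. Hence
$$\Omega_T|\widehat\Pi_T(\psi)-I|\lesssim\int\langle\omega\rangle^{-K}\Big|\sum_{t\le T}D_t(\omega)\Big|\,d\omega,\qquad D_t(\omega)=E_t\big(G_{\theta_t}[\varphi_\omega]\big). \tag{3.4}$$

The parameter $\theta_t$ is $\mathcal F_{t-1}$-measurable, and each $z_i^t$ has conditional law $\gamma$ given $\mathcal F_{t-1}$. Thus $D_t(\omega)$ is a martingale difference for each fixed $\omega$. The Burkholder and Minkowski inequalities give
$$\Big\|\sum_tD_t(\omega)\Big\|_p\lesssim\Big(\sum_t\|D_t(\omega)\|_p^2\Big)^{1/2}.$$

Lemma 3.7 applies to $\varphi_\omega$ with $c\lesssim\langle\omega\rangle^{\alpha d+1}$. We deduce that
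$$\|D_t(\omega)\|_p\lesssim\langle\omega\rangle^{\alpha d+1}N_t^b,$$
with the exponent $b$ chosen as follows.

- In part (a), take $b=A+\epsilon<1/p$. Apply Lemma 2.1 with the norm $\|\cdot\|_{1,A'}$, where $A<A'<a<b$.
- In part (b), take $p=2$ and $b=1/2-\alpha+\epsilon$. Apply Lemma 2.2(i) conditionally on $\mathcal F_{t-1}$, with $A<A'<-\alpha$.

Since $K-\alpha d-1=s+1$, Minkowski's integral inequality in (3.4) yields
$$\Omega_T\|\widehat\Pi_T(\psi)-I\|_p\lesssim\Big(\sum_tN_t^{2b}\Big)^{1/2}.$$
This proves (b). In (a) we have $0<2b<1$, so concavity gives $\sum_tN_t^{2b}\le T\bar N_T^{2b}$. Dividing by $\Omega_T=T\bar N_T$ completes the proof. ∎

### 3.3. One sequence shared by all stages

Under (S), the errors of successive stages cancel up to the movement of the parameter. Define
$$V=\sum_{t<T}|\theta_{t+1}-\theta_t|,\qquad Y=\max_{t,i}e^{A'|z_i^t|^2/2}.$$

**Lemma 3.8.** *Let Assumption 3.1 hold, and use (S). Let $\psi$ and the components of $h$ belong to $\mathcal C^+(1,A)$, and let $A<A'<1$. Take $\mathcal E$ from Lemma 2.1 with exponent $A'$ and $\mathcal K=\{\Omega_1,\dots,\Omega_T\}$. Then, almost surely and with deterministic constants,*
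$$\Omega_t|\widehat\Pi_t(\psi)-I|\lesssim\mathcal E(1+V)\qquad(t\le T). \tag{3.5}$$
*For MAMIS,*
$$|\theta_{t+1}-\theta^*|\lesssim\mathcal E/N_t,\qquad V\lesssim1+\Lambda_T\mathcal E. \tag{3.6}$$
*For AMIS,*
$$V\lesssim1+Y(1+\log\Omega_T). \tag{3.7}$$

*Proof.* Fix $t$ and put $G_l=G_{\theta_l}[m/\xi_t]$. Since $E_l=S_{\Omega_l}-S_{\Omega_{l-1}}$, summation by parts in (2.3) gives
$$\Omega_t\big(\widehat\Pi_t(\psi)-I\big)=S_{\Omega_t}(G_t)-\sum_{l<t}S_{\Omega_l}(G_{l+1}-G_l). \tag{3.8}$$
Lemmas 2.1 and 3.7 now imply (3.5).

For MAMIS, the argument of $P$ in (2.2) equals
$$\Pi(h)+N_t^{-1}\big(S_{\Omega_t}-S_{\Omega_{t-1}}\big)\big((\pi h/q_{\theta_t})\circ\tau_{\theta_t}\big).$$
The same two lemmas, applied to the components of $h$ with $\xi=q_{\theta_t}$, give the first bound in (3.6). The second follows from $V\le|\theta_1-\theta^*|+2\sum_{t<T}|\theta_{t+1}-\theta^*|$.

For AMIS, consider a sample $X$ drawn at stage $l$. The coefficient of $(\pi h)(X)$ in $\widehat\Pi_t(h)$ is zero for $t<l$. For $t\ge l$ it equals
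$$\Big(\sum_{k\le t}N_kq_{\theta_k}(X)\Big)^{-1},$$
which is decreasing in $t$. The total variation of this coefficient over $t$ is thus at most $2/(\Omega_lm(X))$. Summing over the samples gives
$$\sum_{t=2}^T|\widehat\Pi_t(h)-\widehat\Pi_{t-1}(h)|\le2\sum_{l\le T}\frac1{\Omega_l}\sum_{i\le N_l}\frac{\pi|h|}{m}(X_i^l)\lesssim Y\sum_{l\le T}\frac{N_l}{\Omega_l}\le Y(1+\log\Omega_T).$$
Since $P$ is Lipschitz and $|\theta_2-\theta_1|\le\operatorname{diam}\Theta$, this proves (3.7). ∎

*Proof of Theorem 3.4.* (a) Choose $0<a\le1/(2p)$ and $A'=a/2$. Lemma 2.1 gives $\|\mathcal E\|_{2p}\lesssim\delta_{\Omega_T}\Omega_T^a$. Moreover,
$$\|Y\|_{2p}\le\|Y\|_{1/a}\le\Big(\Omega_T\int e^{|z|^2/4}d\gamma\Big)^a\lesssim\Omega_T^a. \tag{3.9}$$
Combining (3.5)–(3.7) with the Cauchy–Schwarz inequality, we get
$$\Omega_T\|\widehat\Pi_T(\psi)-I\|_p\lesssim\Lambda_T\,\delta_{\Omega_T}^2\,\Omega_T^{2a}.$$
Take $2a<\epsilon$.

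(b) Choose $A<A'<-\alpha-2$. Then $Y\le1$ and $\mathcal E\lesssim\delta_{\Omega_T}$ almost surely. For MAMIS, (3.6) gives $|\theta_{t+1}-\theta^*|\lesssim\Omega_T^\epsilon/N_t$. For AMIS, (3.7) and (3.5), applied to the components of $h$, give $|\theta_{t+1}-\theta^*|\lesssim\Omega_T^\epsilon/\Omega_t$.

Since $\sum_{t\le T}\Omega_t^{-1}\le1+\log T$, in both cases there are deterministic numbers $v_t$ with
$$|\theta_{t+1}-\theta_t|\le v_t\ \text{ a.s.},\qquad\sum_{t<T}v_t\lesssim\Lambda_T\Omega_T^\epsilon.$$
Every $\Omega_t$ is a multiple of $N$. Hence (3.8), Lemma 2.2(ii) and Lemma 3.7 give
$$\Omega_T\|\widehat\Pi_T(\psi)-I\|_2\lesssim\|\mathcal E'_{\Omega_T}\|_2+\sum_{t<T}v_t\|\mathcal E'_{\Omega_t}\|_2\lesssim\Lambda_T\Omega_T^\epsilon N^{1/2-\alpha}.\qquad∎$$

### 3.4. Self-normalized estimators

When $\pi$ is known only up to a constant, one uses $\widetilde\Pi_T(\psi)=\widehat\Pi_T(\psi)/\widehat\Pi_T(1)$. Self-normalized updates are allowed in Theorem 3.3, since the rule is arbitrary. They fit Theorem 3.4 if one appends the constant $1$ to $h$ and clips the arguments of the ratio $y/y_0$ to a compact box in $\{y_0>0\}$.

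**Corollary 3.9.** *Suppose that one of the four statements of Theorems 3.3 and 3.4 applies to both $\psi$ and $1$, with moment $p$ and right-hand side $\rho$. Then*
$$\mathbb P\big(|\widetilde\Pi_T(\psi)-I|>x\big)\lesssim(\rho/x)^p\qquad(0<x\le1).$$
*If also $\sup_{\theta,z}e^{-A'|z|^2/2}|\psi(\tau_\theta(z))|<\infty$ for every $A'>0$, then $\|\widetilde\Pi_T(\psi)-I\|_p\lesssim\rho\,\Omega_T^\epsilon$.*

*Proof.* The event $F=\{\widehat\Pi_T(1)<1/2\}$ has probability $\mathcal O(\rho^p)$. Outside $F$, the error is at most $2|\widehat\Pi_T(\psi-I)|$, whose $L^p$ norm is $\mathcal O(\rho)$. Markov's inequality gives the first claim.

For the second, take $0<a<1/(2p)$ and $A'=a/2$. The estimator is a convex combination of the values $\psi(X_i^t)$, so its error is $\mathcal O(Y)$. By Hölder's inequality and (3.9),
$$\|Y\mathbf 1_F\|_p\lesssim\Omega_T^a\rho^{1-ap}.$$
In all four cases, $\rho$ is at least a fixed negative power of $\Omega_T$. It remains to take $a$ small. ∎

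## 4. Sharpness of the rates and the role of the assumptions

### 4.1. Lower bounds

Take $d=s=1$, $\Theta=[-1,1]$ and $\tau_\theta(z)=\theta+z$. Let $q_\theta$ be the $\mathcal N(\theta,1)$ density, $\pi=q_0$ and $m=q_0e^{-2\langle x\rangle}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Define
$$\psi_n(x)=e^{2x}\chi(x-R_n-1),\qquad1-\Phi(R_n)=\frac1{2n}.$$
These functions belong to $\mathcal C^+(1,0)$ with bounds independent of $n$. The next result therefore shows that the two first-order rates in Corollary 3.5 are sharp up to $\epsilon$, in the worst case over the stated classes.

**Proposition 4.1.** (i) *For any rule and any marginally uniform points, $\psi=\psi_{\Omega_T}$ gives $\|\widehat\Pi_T(\psi)-I\|_2\ge\Omega_T^{-1}$.*

(ii) *Use (I) with $N_t=N$, and either rule (2.2) with $h=0$, $P(0)=0$ and $\theta_1=0$. Then $\psi=\psi_N$ gives $\|\widehat\Pi_T(\psi)-I\|_2\ge T^{-1/2}N^{-1}$.*

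*Proof.* We have
$$\Pi(\psi_n)\ge\int_{R_n+2}^\infty e^{2x}d\gamma=\frac{e^2}{2n}\ge\frac2n.$$
By the union bound, with probability at least $1/2$, none of $n$ standard normal variables exceeds $R_n$. On this event, $\psi_n$ vanishes at all the corresponding samples. An estimator based on these samples is then zero, so its mean square error is at least $n^{-2}$. This proves (i).

In (ii), $\theta_t=0$ for all $t$. The estimator is the average of $T$ independent unbiased estimators, each of variance at least $N^{-2}$. ∎

### 4.2. The hypotheses of Chen et al.

In [2], the state space is a set $\mathcal X\subseteq\mathbb R^s$, the scheme is (I), and the rule is MAMIS without projection. The iterates and $\theta^*=\Pi(h)$ lie in $\Theta$. It is assumed that $q^*$ is bounded, that $m_0=\inf_\theta q_\theta>0$, and that for some $r>2$,
$$|q_\theta(x)-q_{\theta'}(x)|\le L|\theta-\theta'|,\qquad H:=\frac{\pi|\psi|}{m_0q^*}\in L^r(\mathcal X,dx). \tag{4.1}$$
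In addition, $(\pi\psi/q^*)\circ\tau_\theta$ and $(\pi h_j/q^*)\circ\tau_\theta$ are assumed to lie in $G_e(M,B,k)$ for all $\theta$, with $0<k<2$.

The proof in [2] applies its bound on $|\theta_t-\theta^*|$ also to the arbitrary initial value $\theta_1$. This gap affects the statement.

**Proposition 4.2.** *There is a model satisfying these hypotheses in which, for each fixed $T$ and $N_t=N=2^n$ with $n\ge1$, the RMSE is at least $c_TN^{-1/2}n^{-3/2}$, where $c_T>0$.*

*Proof.* Let $\mathcal X=\Theta=[0,1]$, $\pi=\psi=1$, $h=0$ and $\theta_1=1$. With the Rademacher functions $\varrho_j$, put
$$g=1+\tfrac14\sum_{j\ge1}j^{-2}\varrho_j\in[\tfrac12,\tfrac32],\qquad F(u)=\int_0^ug.$$
Let $q_1=1/(g\circ F^{-1})$, whose quantile function is $F$, and let $q_\theta=1-\theta+\theta q_1$. Sample by inversion, with one independent uniform point in each of the $N$ dyadic intervals of length $1/N$. Since $q^*=1$, all the hypotheses hold.

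Here $\theta_t=0$ for $t\ge2$, so the stages contribute independently. With $w=1/T$, the first stage contributes
$$\frac wN\sum_i\lambda\big(g(u_i^1)\big),\qquad\lambda(y)=\frac y{w+(1-w)y}.$$
On $[1/2,3/2]$ we have $\lambda'\ge4w/9$. On each interval, $g$ has variance $\frac1{16}\sum_{j>n}j^{-4}\gtrsim n^{-3}$. Writing each variance as half the mean squared difference of two independent copies, we find that the estimator has variance $\gtrsim T^{-4}N^{-1}n^{-3}$. ∎

It suffices to correct the denominators in the two growth conditions. The bound of [2] can then be improved without Assumption 3.1.

**Proposition 4.3.** *In the setting of (4.1), let $N_t=N$ and $T\ge2$, and put $\xi^\circ=T^{-1}q_{\theta_1}+(1-T^{-1})q^*$. Suppose that $(\pi\psi/\xi^\circ)\circ\tau_\theta$ and $(\pi h_j/q_\theta)\circ\tau_\theta$ lie in a fixed class $G_e(M,B,k)$, $0<k<2$, for all $\theta$ and $j$. Then*
$$\|\widehat\Pi_T(\psi)-I\|_2\lesssim N^{-1+\epsilon}\big(T^{-1/2}+N^{-1/r}\big).$$

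The condition on $h$ is the one used in the proof in [2]. The condition on $\psi$ is that of [2] when $\theta_1=\theta^*$.

*Proof.* By Lemma 2.1, $\|\theta_t-\theta^*\|_p\lesssim N^{-1+\epsilon}$ for $t\ge2$ and every $p$. The same bound holds for $\Delta=LT^{-1}\sum_{l\ge2}|\theta_l-\theta^*|$. Put
$$f=\pi\psi,\qquad\zeta=\xi_T-\xi^\circ=\frac1T\sum_{l\ge2}(q_{\theta_l}-q^*),\qquad\mathcal M(g)=\frac1{\Omega_T}\sum_tE_t(g\circ\tau_{\theta_t}).$$
Then $|\zeta|\le\Delta$ and $\xi^\circ\ge\max(m_0,q^*/2)$. By (2.3), the error is $\mathcal M(f/\xi_T)$. We expand
$$\frac f{\xi_T}=\frac f{\xi^\circ}-\frac{f\zeta}{(\xi^\circ)^2}+R,\qquad R=\frac{f\zeta}{\xi^\circ}\Big(\frac1{\xi^\circ}-\frac1{\xi_T}\Big).$$

*The first term.* The function $\xi^\circ$ is deterministic. Orthogonality of martingale differences and Lemma 2.1 give $\|\mathcal M(f/\xi^\circ)\|_2\lesssim T^{-1/2}N^{-1+\epsilon}$.

*The remainder.* Since $|1/\xi^\circ-1/\xi_T|\le m_0^{-1}\min(1,\Delta/\xi^\circ)$, we have
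$$|R|\le2\Delta(1+2N\Delta)H_N,\qquad H_N=H\min\{1,(Nq^*)^{-1}\}.$$
The inequality $q_{\theta_t}\le q^*+L|\theta_t-\theta^*|$ gives $\|H(X_i^t)\|_r\lesssim1$ for all $t$. Together with $H_N^rq^*\le H^r/N$, it gives $\|H_N(X_i^t)\|_r^r\lesssim N^{-1+\epsilon}$ for $t\ge2$. The conditional means $\int Hq_{\theta_t}$ and $\int H_Nq_{\theta_t}$ obey the same bounds. Hölder's inequality yields
$$\|\mathcal M(R)\|_2\lesssim N^{-1+\epsilon}(T^{-1}+N^{-1/r}).$$

*The linear term.* Extend $q_\vartheta(x)$ to $\vartheta\in\mathbb R^D$ by $\inf_{\theta\in\Theta}(q_\theta(x)+L|\vartheta-\theta|)$. Define
$$U(\vartheta)=\mathcal M\big(f(q_\vartheta-q^*)/(\xi^\circ)^2\big)=\frac1T\sum_tU_t(\vartheta),$$
where $U_t$ is the contribution of stage $t$. For fixed $\vartheta$, the $U_t(\vartheta)$ are martingale differences. Since $|f|/(\xi^\circ)^2\le2H$, their Lipschitz constants in $\vartheta$ are bounded in $L^r$.

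Fix $b>\max(D,2)$ and let $\mathcal B=L^b(\langle\vartheta-\theta^*\rangle^{-D-1}d\vartheta)$. Testing against smooth compactly supported functions shows that the partial derivatives of $U_t$ are $\mathcal B$-valued martingale differences. The space $\mathcal B$ is 2-smooth, so any such differences $d_t$ satisfy [15]
$$\Big\|\,\big\|\textstyle\sum_td_t\big\|_{\mathcal B}\Big\|_r\lesssim\Big(\sum_t\big\|\,\|d_t\|_{\mathcal B}\big\|_r^2\Big)^{1/2}.$$
Hence $\|\nabla U\|_{\mathcal B}$ is $\mathcal O(T^{-1/2})$ in $L^r$. As $U(\theta^*)=0$, Morrey's inequality on the ball of radius $|\vartheta-\theta^*|$ about $\theta^*$ gives
$$|U(\vartheta)|\lesssim|\vartheta-\theta^*|^{1-D/b}\langle\vartheta-\theta^*\rangle^{(D+1)/b}\|\nabla U\|_{\mathcal B}.$$
Taking $b$ large and using Hölder's inequality, we get $\|U(\theta_l)\|_2\lesssim T^{-1/2}N^{-1+\epsilon}$ for $l\ge2$. The linear term equals $-T^{-1}\sum_{l\ge2}U(\theta_l)$, which completes the proof. ∎

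## 5. Examples

We verify the assumptions for the targets used in the experiments of [2]. Throughout, $d=s$, the set $\Theta$ is compact and convex, and $\Sigma^{1/2}$ is the Cholesky factor.

### 5.1. Gaussian proposals with fixed covariance

Let $\tau_\theta(z)=\theta+\Sigma^{1/2}z$. Assumption 3.1 holds with $\kappa=1$ and $m=q^*e^{-c\langle x\rangle}$ for large $c$. All derivatives of $\tau_\theta$ and $e^{c\langle\tau_\theta\rangle}$ grow at most exponentially in $|z|$. Hence the growth condition on $\psi$ in [2] implies $\psi\in\mathcal C(1,0)$. Theorem 3.3(a) then applies without (4.1) and without any condition on $h$.

If $\pi$ is a finite mixture of Gaussians with covariance $\Sigma$, all derivatives of $\pi/m$ grow at most exponentially. Every polynomial then belongs to $\mathcal C^+(1,0)$, so Theorem 3.4(a) applies as well.

### 5.2. Gaussian proposals with adapted covariance

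Let $\theta=(\mu,\Sigma)$ with $\Sigma\succeq\sigma_0^2I_s$ and $\sigma_0>0$, and let $\tau_\theta(z)=\mu+\Sigma^{1/2}z$. Take $m=\exp(-|x|^2/(2\sigma_0^2)-c\langle x\rangle)$ with $c$ large.

Suppose that all derivatives of $\pi\psi$ are $\mathcal O(e^{-|x|^2/(2\sigma^2)})$, where $\sigma\le\sigma_0$. Since $|\tau_\theta(z)|\ge\sigma_0|z|-C$, we obtain
$$\psi\in\mathcal C^+(\alpha,\,1-\sigma_0^2/\sigma^2)\quad\text{for every }\alpha.$$
For the five-component mixture in [2] and polynomial $\psi$, one may take $\sigma^2=0.002$. With the covariance floor $\sigma_0^2=0.1$, Theorem 3.3(b) and Corollary 3.9 give order $3/2$ in $N$ for scrambled Sobol' points. This is the order observed numerically there.

### 5.3. Student proposals

With $\Theta$ as in Section 5.2, let $\tau_\theta(z)=\mu+\Sigma^{1/2}y$. Here $y_j=F_\nu^{-1}(\Phi(z_j))$, and $F_\nu$ is the Student distribution function. Assumption 3.1 holds with $\kappa=0$ and $m=c\langle x\rangle^{-s(\nu+1)}$ for small $c$.

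Comparing tails gives $e^{z_j^2/2}\lesssim\langle y_j\rangle^\nu$. From $y_j'=\Phi'(z_j)/F_\nu'(y_j)$, induction shows that every derivative of $y_j$ is bounded by a polynomial in $|y_j|$. Thus $e^{|z|^2}$ and all derivatives of $\tau_\theta$ are bounded by polynomials in $|\tau_\theta(z)|$.

Consequently, if $\pi\psi$ is a Schwartz function, then $\psi\in\mathcal C^+(\alpha,A)$ for all $\alpha$ and $A$. Both main theorems therefore hold at every order for polynomial $\psi$ and $h$ when the target is a Gaussian mixture, the banana-shaped density, or a logistic regression posterior with a Gaussian prior.

## 6. Conclusions

For smooth proposals, independently randomized stages gain a factor $T^{-1/2}$ whatever the adaptation rule, although the recycling weights depend on the whole run. Continuing one sequence across the stages needs no extra samples and gives AMIS the rate $\Omega_T^{-1+\epsilon}$ for every schedule. Higher-order scrambling improves both rates for smooth, decaying integrands.

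Our constants depend on the dimension, and our examples require a compact parameter set. We do not know whether the factor $\Lambda_T$ is necessary for MAMIS, or whether the two extra orders of smoothness in Theorem 3.4(b) can be removed.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* We use a form of the Hlawka–Zaremba identity anchored at the origin. For nonempty $v\subseteq\{1,\dots,d\}$ and $y\in\mathbb R^v$ with nonzero coordinates, let
$$O_y=\{z:z_j/y_j>1\text{ for all }j\in v\}.$$
Then $\gamma(O_y)\le e^{-|y|^2/2}$. The fundamental theorem of calculus in each variable gives
$$G(z)=G(0)+\sum_{v\ne\emptyset}\int_{\mathbb R^v}\partial^vG(y,0)\,\mathbf 1_{O_y}(z)\prod_{j\in v}\operatorname{sgn}(y_j)\,dy.$$
Since $A<1$, we may apply $S_k$ under the integral. The first claim follows with
$$\mathcal E=\sum_{v\ne\emptyset}\int_{\mathbb R^v}e^{A|y|^2/2}\Gamma(y)\,dy,\qquad\Gamma(y)=\max_{k\in\mathcal K}|S_k(\mathbf 1_{O_y})|.$$
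The set $\Phi(O_y)$ is a box, so $\Gamma(y)\le\delta_n$. This settles the case $A<0$.

Uniformity of the points gives $\mathbb E\Gamma(y)\le2n\gamma(O_y)$. For $0<a\le1/p$, it follows that
$$\|\Gamma(y)\|_p\le\big(\delta_n^{1/a-1}\,\mathbb E\Gamma(y)\big)^a\le\delta_n(2n)^ae^{-a|y|^2/2}.$$
As $a>A$, Minkowski's integral inequality completes the proof. ∎

*Proof of Lemma 2.2.* Put $g=G\circ\Phi^{-1}$. For $\beta\in\{0,\dots,\ell\}^d$, the chain rule gives
$$|\partial^\beta g(\Phi(z))|\lesssim\|G\|_{\ell,A}\,\langle z\rangle^{\ell d}e^{(\ell+A)|z|^2/2}.$$
If $A<-\ell$, these derivatives are bounded by $C\|G\|_{\ell,A}$ and extend continuously by zero to the boundary of the cube.

The binary expansion of $n$ splits $\{1,\dots,n\}$ into blocks as in (2.4), with distinct sizes $2^j\ge N$. Summing a geometric series extends (2.4) to the first $n$ points, with $N$ in place of $2^j$. Taking $\ell=\alpha$ proves (i).

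For (ii), take $\ell=\alpha+2$. Let $e_k$, $k\in\mathbb Z^d$, be the Fourier characters of the cube, and put $w_k=\prod_j(1+|k_j|)$. Integration by parts has no boundary terms, so
$$|\hat g(k)|\le C\,w_k^{-\alpha-2}\|G\|_{\alpha+2,A}.$$
The Fourier series therefore converges absolutely to $g$, and we may take
$$\mathcal E'_n=C\sum_{k\ne0}w_k^{-\alpha-2}\Big|\sum_{i\le n}e_k(u_i)\Big|.$$
By the extension of (2.4), the inner sum has $L^2$ norm $\lesssim w_k^\alpha N^{1/2-\alpha+\epsilon}$. Since $\sum_kw_k^{-2}<\infty$, the claim follows. ∎
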